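# The Price of an Unknown Kernel in Combinatorial Gaussian Process Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) prior lets a combinatorial bandit share information between base arms, but the kernel is seldom known. Under probabilistic triggering it is also hard to test, because the learner does not choose which arms it observes. We study the price of not knowing it. We assume Gaussian noise, triggering that depends only on outcomes already revealed, an exact oracle, and a monotone reward that is a bounded function of the feedback. Take $N$ arbitrary kernels with information gains at most $\gamma_a\ge1$, and regret budgets $\rho_a\ge\sqrt{T\gamma_a}$. We give one algorithm whose regret is $\tilde O(\rho_b+T\sum_a\sqrt{\gamma_a}/\rho_a)$ with high probability whenever the expected outcomes are drawn from kernel $b$. For budgets below an explicit threshold, this trade-off is optimal up to logarithms in the worst case over kernel lists and instances. In particular, regret $\tilde O(\sqrt{NT\gamma_b})$ is attainable however complex the other candidates are, whereas the analogous guarantee for fixed mean vectors is impossible. The algorithm also attains $\tilde O(\sqrt{T\gamma})$ simultaneously for all Matérn and squared-exponential kernels with hyperparameters in a compact range. For Matérn kernels and one triggered arm per round, this rate is optimal up to logarithms in the worst case, even when the kernel is known.

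## 1 INTRODUCTION

A bandit learner repeatedly picks an action, sees a noisy outcome, and tries to keep its regret small. In combinatorial bandits with probabilistically triggered arms (CMAB-PTA), an action sets off a random process over $m$ base arms (Chen et al., 2016; Wang and Chen, 2017). For example, a ranked list is read until the first click, and a campaign spreads along whichever edges are live. Demirel and Tekin (2021) placed a GP prior on the expected outcomes and analyzed the algorithm ComGP-UCB. Later work treated combinatorial GP bandits without triggering (Nika et al., 2021; Sandberg et al., 2025) and linear models with triggering (Liu et al., 2023).

All these analyses take the kernel or the features as given. In the experiments of Demirel and Tekin, ComGP-UCB wins by a wide margin when the means are strongly correlated, and has no clear edge when they are not. They also try mismatched hyperparameters, for which they have no guarantee. Can a learner that is not told how the arms are correlated do as well as one that is?

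For a fixed mean vector the answer is no. Guaranteeing regret $\rho_a$ on blocks of $D_a$ arms forces regret of order $\min\{T,\,T\sum_aD_a/\rho_a\}$ on a further arm (Lattimore, 2015). Related obstructions rule out optimal adaptation in linear bandits (Zhu and Nowak, 2022), contextual bandits (Marinov and Zimmert, 2021) and Matérn function spaces (Liu and Singh, 2023). Positive results need extra structure, such as self-similarity (Gur et al., 2022).

For a GP sample whose kernel lies in a list of $N$ candidates, PE-GP-UCB pays for the most complex candidate (Ziomek et al., 2025). Regret balancing pays linearly in the true information gain (Pacchiano et al., 2020). Hyperprior Thompson sampling is analyzed on average over the kernel (Sandberg and Haghir Chehreghani, 2025). Wang (2026) studies the convergence of GP-UCB with estimated covariance parameters.

**Table 1: Comparison with Related Work.** Logarithms and reward constants are omitted. Here $\gamma_*$, $\gamma_{\max}$ and $\bar\gamma$ are the true, largest and hyperprior-weighted information gains, and $\gamma^{PTA}$ is the pseudo-information gain.

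| Algorithm | Kernel | Regret bound |
|---|---|---|
| ComGP-UCB¹ | known | $\sqrt{mT\gamma^{PTA}}$ |
| PE-GP-UCB² | list | $\sqrt{NT\gamma_{\max}}$ |
| Regret balancing | list | $\mathrm{poly}(N)\,\gamma_*\sqrt T$ |
| HP-GP-TS | drawn from a hyperprior | $\sqrt{T\bar\gamma}+N\sqrt T$ |
| Corollary 1¹ | list | $\sqrt{NT\gamma_*}$ or $\sqrt{T\gamma_*}+N\sqrt T$ |
| Theorem 2¹ | Matérn or squared-exponential, compact range | $\sqrt{T\gamma_*}$ |

¹Allows triggering. ²Allows time-varying problems, which we do not.

In this work, we show that a Gaussian prior replaces the dimension $D_a$ in the trade-off above by its square root. That saving is exactly what free adaptation needs: with $\rho_a=\sqrt{TD_a}$, a wrong kernel costs $T\sqrt{D_a}/\rho_a=\sqrt T$, whatever its complexity. The result holds under the assumptions of Section 2. The kernels need not be nested or stationary, and the triggering probabilities can be arbitrarily small.

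The reason is that Gaussian uncertainty cannot hide in a single unknown arm. If a prior predicts large variance along the triggered arms, then its samples really do deviate there (Lemma 4). Replaying past actions lets a quadratic statistic detect this deviation at the $\sqrt{D_a}$ scale, even though the triggering probabilities depend on the unknown means (Lemmas 5 and 6).

Several ingredients come from earlier work. Penalized optimism follows Lattimore (2015). Quadratic testing is classical (Ingster and Suslina, 2003), and Foster et al. (2019) used it for bandit model selection under an eigenvalue condition on the contexts. Szabó et al. (2015) showed that typical prior samples avoid the functions that obstruct adaptive inference. Wang (2026) also transfers probability bounds from a candidate prior to the true one through the likelihood. Kakade et al. (2020) used Gaussian noise in place of a Lipschitz assumption, and our Step 2 uses the eluder argument of Russo and Van Roy (2013).

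Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the results and proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes. The lemmas are proved in the supplementary material.

## 2 PROBLEM FORMULATION

There are $m$ base arms, a finite set $\mathcal I$ of super arms, and a known horizon $T\ge2$. In round $t$:

- The learner plays $S(t)\in\mathcal I$.
- A random set $S'(t)$ of at most $K\le m$ base arms is triggered.
- The learner sees $S'(t)$ and the outcomes of its arms.

We write $x\wedge y=\min\{x,y\}$, and $[x]_H$ for $x$ clipped to $[-H,H]$. Operations and inequalities on vectors are coordinatewise.

### 2.1 Base Arm Outcomes

Arm $i$ has outcome $Y_i(t)=\mu_i+\epsilon_{i,t}$. The noise is i.i.d. Gaussian with known variance, which we scale to $1$. We identify a kernel $k$ with its $m\times m$ covariance matrix on the arms. The vector $\mu$ is drawn once from $\mathcal N(0,k_*)$, and $k_*$ is unknown.

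All kernels satisfy $k(i,i)\le\kappa$ for a known $\kappa\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

### 2.2 Triggering Process

**Assumption 1.** *(Sequential triggering) Each super arm is a fixed rule that receives a fresh, independent random seed. From the seed and the outcomes revealed so far in the round, the rule either stops or triggers a new arm, whose outcome is then revealed.*

Demirel and Tekin allow triggering to depend on unrevealed outcomes too. We exclude this so that the usual GP formulas give the true posterior. Assumption 1 covers cascading bandits and independent-cascade influence maximization. With $K=1$ it covers contextual bandits with i.i.d. contexts from a finite set, where the seed is the context and a super arm is a policy.

We write $\mathbb P^S_\mu$ and $\mathbb E^S_\mu$ for one play of $S$ with fixed means $\mu$.

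### 2.3 Reward

The expected reward is a known function $r(S,\mu)$. An exact oracle returns $OPT(\mu')\in\arg\max_Sr(S,\mu')$ for any vector $\mu'$. The regret is
$$Reg(T)=\sum_{t=1}^T\Big(\max_Sr(S,\mu)-r(S(t),\mu)\Big).$$

**Assumption 2.** *(Monotonicity) If $\mu\le\mu'$, then $r(S,\mu)\le r(S,\mu')$ for all $S$.*

**Assumption 3.** *(Smoothness) For a known $B$, all $S$, and all $\mu,\mu'\in[-H,H]^m$, with $H$ as in Section 3,*
$$|r(S,\mu)-r(S,\mu')|\le B\Big(\mathbb E^S_\mu\Big[1\wedge\sum_{i\in S'}(\mu_i-\mu'_i)^2\Big]\Big)^{1/2}.$$

**Lemma 1.** *Under Assumption 1, Assumption 3 holds in each of these cases.*

*(a) The realized reward is a $[0,1]$-valued function of the seed and the revealed outcomes. Then $B=2$.*

*(b) The triggering probability modulated (TPM) condition $|r(S,\mu)-r(S,\mu')|\le\tilde B\,\mathbb E^S_\mu\sum_{i\in S'}|\mu_i-\mu'_i|$ holds. Then $B=2HK\tilde B$.*

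We call an instance *bounded* if it satisfies Assumptions 1 and 2 and falls under case (a).

### 2.4 Observation Model

Let $A$ be the sequence of arms observed before round $t$, let $y$ be their outcomes, and let $k_A$ be their Gram matrix. Under kernel $k$, the posterior mean and variance are
$$\hat\mu_{k,t}(i)=k(i,A)(k_A+I)^{-1}y,\qquad \hat\sigma^2_{k,t}(i)=k(i,i)-k(i,A)(k_A+I)^{-1}k(A,i).$$
The marginal likelihood $Z_t(k)$ is the density of $\mathcal N(0,k_A+I)$ at $y$. The information gain is $\gamma(k)=\max_A\frac12\log\det(I+k_A)$, taken over sequences of $KT$ arms with repetitions allowed (Srinivas et al., 2010).

The learner is given a set $\mathcal K$ of $M$ kernels, split into classes $\mathcal K_1,\dots,\mathcal K_N$.

**Definition 1.** *A class $\mathcal K_a$ has order at most $R$ if both conditions hold:*

1. *$k\preceq3k'$ for all $k,k'\in\mathcal K_a$.*
2. *There is a subspace $\mathcal U\subseteq\mathbb R^{\mathcal K_a}$ of dimension at most $R$, containing the constants, with the following property. For every arm $i$ and every data set $(A,y)$ of size at most $KT$, the vector of posterior means at $i$, indexed by $k\in\mathcal K_a$, is within $\|y\|_\infty/(KT)$ of $\mathcal U$ in the sup norm.*

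A single kernel is a class of order $1$, so an arbitrary list has $M=N$ and $R=1$. Larger classes are needed only for continuous hyperparameters.

## 3 ComGP-PR ALGORITHM

ComGP-PR combines *penalized* optimism with *replays*. Its inputs are a confidence level $\delta\in(0,1/2]$, numbers $\gamma_a\ge\max\{1,\max_{k\in\mathcal K_a}\gamma(k)\}$, and budgets $\rho_a\ge\sqrt{T\gamma_a}$. For sufficiently large constants $C_0$ and $C_1$, set
$$L=\Big\lceil C_0\log\frac{mMT}\delta\Big\rceil,\quad\beta=2\sqrt L,\quad H=\beta\sqrt\kappa,\quad\Lambda=C_1RL^6,\quad\pi_a=\frac{2B\sqrt\Lambda\,\rho_a}{T}.$$
Let $\bar\sigma_{a,t}=\max_{k\in\mathcal K_a}\hat\sigma_{k,t}$.

**Algorithm 1** ComGP-PR

Initialize $\mathcal T_a=\emptyset$, $u_a=0$ and $\bar u_a=1$ for every class. Repeat the following until $T$ rounds have been played, with $t$ denoting the current round.

1. Call $k$ *active* if $Z_t(k)\ge e^{-L}\max_{k'\in\mathcal K}Z_t(k')$.
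2. For each class with an active kernel, compute
$$U_{a,t}=\Big[\max_{k\in\mathcal K_a\text{ active}}(\hat\mu_{k,t}+\beta\hat\sigma_{k,t})\Big]_H,\qquad S_{a,t}=OPT(U_{a,t}).$$
3. Among these classes, select the $a$ that maximizes $r(S_{a,t},U_{a,t})-\pi_a$. Play $S(t)=S_{a,t}$.
4. Add $t$ to $\mathcal T_a$, and add $1\wedge\sum_{i\in S'(t)}\bar\sigma^2_{a,t}(i)$ to $u_a$.
5. If $u_a\ge\bar u_a$, set $\bar u_a=2u_a$ and *replay*: make $6L$ passes through the list $(S(s))_{s\in\mathcal T_a}$.

Ties are broken by a fixed rule. Rounds played in line 3 are called *regular*. Posteriors and likelihoods use the data of all rounds, including replays. The algorithm makes at most $N$ oracle calls per round and never uses the triggering probabilities directly.

## 4 REGRET ANALYSIS

### 4.1 Main results

**Theorem 1.** *Suppose that Assumptions 1–3 hold, every class has order at most $R$, and $k_*\in\mathcal K_b$. With probability at least $1-\delta$, ComGP-PR satisfies*
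$$Reg(T)\le CB\sqrt R\,L^5\Big(\rho_b+T\sum_{a=1}^N\frac{\sqrt{\gamma_a}}{\rho_a}\Big).$$

The budgets $\rho_a=\sqrt{NT\gamma_a}$ and $\rho_a=\sqrt{T\gamma_a}$ give the following.

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $k_*$ lies in a given list of $N$ kernels. Let $\gamma_*=\max\{1,\gamma(k_*)\}$. With probability at least $1-\delta$, the two choices of budgets give, respectively,*
$$Reg(T)\le CBL^5\sqrt{NT\gamma_*}\qquad\text{and}\qquad Reg(T)\le CBL^5\big(\sqrt{T\gamma_*}+N\sqrt T\big).$$

Next we consider continuous hyperparameters. Give the arms arbitrary contexts $x_i\in[0,1]^d$, and let $k_\theta(i,j)=\int\cos\langle\omega,x_i-x_j\rangle\,s_\theta(\omega)\,d\omega$, where
$$s_\theta(\omega)=e^{\theta_1}(e^{\theta_2}+|\omega|^2)^{-\theta_3-d/2}\qquad\text{or}\qquad s_\theta(\omega)=\exp(\theta_1-e^{\theta_2}|\omega|^2).$$
These are the Matérn kernels of smoothness $\nu=\theta_3$ and the squared-exponential kernels, each with free variance and length scale. Fix a compact box $\Theta\subset\mathbb R^2\times(0,\infty)$.

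**Theorem 2.** *Under Assumptions 1–3, the inputs of ComGP-PR can be chosen so that the following holds. Let $k_*$ be any Matérn or squared-exponential kernel with $\theta\in\Theta$, or the identity matrix. With probability at least $1-\delta$,*
$$Reg(T)\le C_{\Theta,d}\,B\log^8(mT/\delta)\sqrt{T(1+\gamma(k_*))}.$$
*For Matérn kernels, $\gamma(k_*)\le C_{\Theta,d}(KT)^{d/(2\nu+d)}\log(KT)$.*

The next two theorems are lower bounds. Expected regret includes the expectation over $\mu$, and the algorithm may know the triggering rules.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $D_1,\dots,D_N\in[T]$ and $0<\rho_a\le T\min\{1,K^{1/2}D_a^{-1/4}\}$. Suppose that, for every bounded instance with at most $K$ triggered arms and all kernels $k_1,\dots,k_N$ with $\operatorname{rank}k_a\le D_a$ and variances at most $1$, some algorithm has expected regret at most $c_0\rho_a$ under each $k_a$. Then*
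$$\rho_b\ge\sqrt{TD_b}+T\sum_{a=1}^N\frac{\sqrt{D_a}}{\rho_a}\qquad\text{for all }b.\tag{1}$$

Such kernels have $\gamma(k_a)\le D_a\log(1+KT)$. So if (1) holds, Theorem 1 with $\delta=1/T$ gives expected regret $\tilde O(\rho_a)$ under each $k_a$. **In the stated range, (1) therefore characterizes the attainable regret vectors up to logarithmic factors.** Taking $D_1=1$, $T$ large and $\rho_a$ proportional to $\sqrt{TD_a}$ shows that the factor $\sqrt N$ in Corollary 1 is necessary.

**Theorem 4.** *Fix a Matérn kernel of smoothness $\nu$ on $[0,1]^d$. For all large $T$ there is a bounded instance with $K=1$ and $m=O(T)$ on which every algorithm, even one that knows the kernel, has expected regret $\Omega\big(T^{(\nu+d)/(2\nu+d)}/\sqrt{\log T}\big)$.*

This matches Theorem 2 for $K=1$, up to logarithms.

### 4.2 Preliminaries for the Proofs

Let $\mathbb P_k$ be the law of the interaction when $\mu\sim\mathcal N(0,k)$. A subscript $*$ stands for $k_*$. Let $\mathcal F_t$ be the history before round $t$, including seeds and the order of triggering.

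A statement is *likely under $\mathbb P_k$* if it fails with probability at most $(mMT)^Ce^{-2L}$. By Lemma 2 below, the event
$$\mathcal G_k=\{|\mu-\hat\mu_{k,t}|\le\beta\hat\sigma_{k,t}\text{ for all }t\in[T]\}$$
is likely under $\mathbb P_k$. Taking $t=1$ shows that it implies $\mu\in[-H,H]^m$.

We use two standard exponential supermartingale bounds, each of which holds at all times with probability at least $1-2e^{-2L}$. For adapted $X_t\in[0,G]$ with conditional means $\bar X_t$,
$$\sum X_t\le2\sum\bar X_t+4GL,\qquad\sum\bar X_t\le2\sum X_t+4GL.\tag{2}$$
For predictable $\Delta_s$ and conditionally standard normal $\epsilon_s$,
$$\Big|\sum\Delta_s\epsilon_s\Big|\le\tfrac18\sum\Delta_s^2+8L.\tag{3}$$

Let $\eta=1/(16L)$. Given $w\in[0,\infty)^m$, a triggered arm is *$w$-kept* if the arms triggered before it in the same round have $\sum w(i)^2\le\eta$. This is decided before its own outcome is revealed.

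### 4.3 Supplemental Lemmas

**Lemma 2.** *(Transfer) Under $\mathbb P_k$, the conditional law of $\mu$ just before any observation is the usual Gaussian posterior. Moreover, $\mathbb P_*(k_*\text{ is inactive at }t)\le Me^{-L}$, and for every $E\in\mathcal F_t$,*
$$\mathbb P_*(E\text{ and }k\text{ is active at }t)\le e^L\,\mathbb P_k(E).$$

Thus a statement about the history alone that is likely under $\mathbb P_k$ also holds under the true prior whenever $k$ is active, except with probability $(mMT)^Ce^{-L}$.

**Lemma 3.** *Let $\gamma\ge\max\{1,\gamma(k)\}$.*

*(a) Always, $\sum_{t\le T}\big(1\wedge\sum_{i\in S'(t)}\hat\sigma^2_{k,t}(i)\big)\le4\gamma$.*

*(b) There is a subspace $E_k\subseteq\mathbb R^m$ of dimension at most $3\gamma$ such that $\operatorname{dist}_\infty(\mu,E_k)^2\le CL\gamma/(KT)$ is likely under $\mathbb P_k$.*

**Lemma 4.** *(Predicted variance is realized) Number the observations $s=1,2,\dots$, with arms $i_s$. Let $J_s\in\{0,1\}$ and $h_s\in\mathbb R$ be determined before outcome $s$ is revealed, and let $v_s$ be the posterior variance of $\mu_{i_s}$ under $k$ at that moment. With $\mathbb P_k$-probability at least $1-e^{-2L}$,*
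$$\sum_sJ_s\log(1+v_s/2)\le\sum_sJ_s(\mu_{i_s}-h_s)^2+4L.$$

**Lemma 5.** *If $|\mu-\mu'|\le w$, then for all $S$ and $i$,*
$$\mathbb P^S_\mu(i\text{ is }w\text{-kept})\le2\,\mathbb P^S_{\mu'}(i\text{ is }w\text{-kept})+e^{-2L}.$$

**Lemma 6.** *(Replay statistic) Fix $n\le T$ super arms $S_t$, vectors $h_t\in[-H,H]^m$ and $w_t\ge0$, and a subspace $E\subseteq\mathbb R^m$ of dimension at most $3\gamma$, where $\gamma\ge1$. There is a statistic $Q\ge0$ of $6L$ passes through $S_1,\dots,S_n$, defined without reference to $\mu$, with the following property. Let $\mu\in[-H,H]^m$ satisfy $|\mu-h_t|\le w_t$ for all $t$, and put*
$$\mathcal E=\sum_{t,i}\mathbb P^{S_t}_\mu(i\text{ is }w_t\text{-kept})\,(\mu_i-h_t(i))^2.$$
*Then, with probability at least $1-e^{-2L}$,*
$$Q\le C(\mathcal E+L\sqrt\gamma),\qquad\mathcal E\le C\big(Q+L\sqrt\gamma+nK\operatorname{dist}_\infty(\mu,E)^2\big).$$

The algorithm never computes $Q$. By Lemma 2, its existence is enough.

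### 4.4 Proof of Theorem 1

We work on the event that $k_*$ is always active, the statements below that are likely under $\mathbb P_*$ hold, and all transferred statements hold. By Lemma 2 and a union bound over kernels and rounds, it fails with probability at most $(mMT)^Ce^{-L}\le\delta$.

Let $\mathcal T_a$ and $u_a$ denote final values, and let $n_a=|\mathcal T_a|$. Define
$$u_a^*=\sum_{t\in\mathcal T_a}\Big(1\wedge\sum_{i\in S'(t)}\hat\sigma^2_{*,t}(i)\Big),\qquad\xi_a(n)=\sqrt{\gamma_a}+\frac{n\gamma_a}T,$$
$$h_t=[\hat\mu_{*,t}]_H,\qquad\Delta_{k,t}=\hat\mu_{k,t}-h_t.$$
With $k_*$ fixed, these are functions of the history, so they are defined under every $\mathbb P_k$. On $\mathcal G_*$ we have $|\mu-h_t|\le\beta\hat\sigma_{*,t}$.

The posterior variance is the smallest mean squared error of a linear predictor. Hence Definition 1 gives $\bar\sigma^2_{a,t}\le3\hat\sigma^2_{k,t}$ for every $k\in\mathcal K_a$.

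**Step 1: Bounding the variance counter.** We show that
$$u_a\le CL^4\big(u_a^*+\xi_a(n_a)\big).\tag{4}$$
Fix $k\in\mathcal K_a$ and let $w_t=\beta\hat\sigma_{k,t}+\beta\hat\sigma_{*,t}+|\Delta_{k,t}|$. On $\mathcal G_k$, and also on $\mathcal G_*$,
$$\mu\in[-H,H]^m,\qquad|\mu-h_t|\le w_t.\tag{5}$$

Consider a completed replay of class $a$ whose list has $n$ entries, and write $\xi=\xi_a(n)\ge1$. Let $\sum'$ run over the regular rounds $t$ in that list and their $w_t$-kept arms. Put $X=\sum'(\mu_i-h_t(i))^2$. Apply Lemma 6 with $E=E_k$ and $\gamma=\gamma_a$, conditionally on $\mu$ and the history at the start of the replay. This defines $Q$ and $\mathcal E$.

Given $\mu$, the conditional means of the per-round terms of $X$ sum to $\mathcal E$. Condition (5) is then predictable, and when it holds the term is at most $\eta+4H^2\le CL$. Apply (2) to the terms multiplied by the indicator of (5). It follows that
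$$X\le2\mathcal E+CL^2,\qquad\mathcal E\le2X+CL^2\tag{6}$$
is likely under both $\mathbb P_k$ and $\mathbb P_*$.

*Under $\mathbb P_k$.* Observing arms whose variances sum to at most $\eta$ shrinks a Gaussian covariance by a factor of at most $1+\eta$. So a kept arm has $\hat\sigma^2_{k,t}(i)/2\le v_s\le\kappa$. Lemma 4, with a union bound over the last round of the list, gives $\sum'\hat\sigma^2_{k,t}\le C(X+L)$. On $\mathcal G_k$ we also have $\sum'\Delta_{k,t}^2\le2X+2\beta^2\sum'\hat\sigma^2_{k,t}$. By (6) and Lemmas 6 and 3(b), $X\le C(Q+L^2\xi)$. Hence
$$\sum{}'\big(\beta^2\hat\sigma^2_{k,t}+\Delta^2_{k,t}\big)\le CL\,(Q+L^2\xi)\tag{7}$$
is likely under $\mathbb P_k$, for all completed replays. Since (7) does not involve $\mu$, it transfers. It holds under $\mathbb P_*$ if $k$ is active at any round after the replay.

*Under $\mathbb P_*$.* In each round the kept arms have $\sum\hat\sigma^2_{*,t}\le\eta+\kappa$. Therefore $X\le\beta^2\sum'\hat\sigma^2_{*,t}\le CLu_a^*$. Lemma 6 and (6) then give $Q\le C(Lu_a^*+L^2\xi)$. Together with (7), for such an active $k$,
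$$\sum{}'w_t^2\le CL^3(u_a^*+\xi).$$
In each round, either every arm is kept or the kept arms have $\sum w_t^2>\eta$. Since $w_t\ge\bar\sigma_{a,t}$, the left side is at least $\eta$ times the value of the counter at this replay. That value is thus at most $CL^4(u_a^*+\xi)$.

Now take the last round in $\mathcal T_a$. Some $k\in\mathcal K_a$ is active then. If no replay of class $a$ came earlier, then $u_a\le2$. Otherwise $u_a$ is at most one plus twice the counter at the latest earlier replay. This proves (4).

**Step 2: Bounding the posterior means.** Call an arm triggered in round $t\in\mathcal T_a$ *light* if $\bar\sigma^2_{a,t}+\hat\sigma^2_{*,t}$ sums to at most $1$ over that arm and its predecessors in the round. This is decided before its outcome is revealed. The total of $\bar\sigma^2_{a,t}+\hat\sigma^2_{*,t}$ over light arms is at most $u_a+u_a^*$. So is the number of rounds in $\mathcal T_a$ that contain an arm that is not light.

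Let $\sum''$ run over the light arms of the rounds in $\mathcal T_a$ before $t$, and suppress arm and round indices. By (3) and $xy\le x^2/8+2y^2$, the inequalities
$$\sum{}''\Delta_k(\hat\mu_k-Y)\le\tfrac14\sum{}''\Delta_k^2+2\beta^2\sum{}''\hat\sigma_k^2+8L,$$
$$\sum{}''\Delta_k(Y-h)\le\tfrac14\sum{}''\Delta_k^2+2\beta^2\sum{}''\hat\sigma_*^2+8L$$
are likely under $\mathbb P_k$ and $\mathbb P_*$, respectively. The first involves only the history, so it transfers. The left sides add up to $\sum''\Delta_k^2$. Hence every $k\in\mathcal K_a$ that is active at $t$ satisfies
$$\sum{}''\Delta_k^2\le CL(u_a+u_a^*+1).\tag{8}$$

Take any basis of the space $\mathcal U$ in Definition 1, and choose $\dim\mathcal U$ kernels $k_j$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, $\mathcal U$ has a basis $\phi=(\phi_j)$ with $\phi_j(k_l)=\mathbb I\{j=l\}$ and $|\phi_j|\le1$.

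It is likely that all outcomes lie in $[-2H,2H]$. Then $|\hat\mu_{k,t}|\le CHKT$. Since $\mathcal U$ contains the constants, there are vectors $z_{t,i}$ such that
$$\big|\Delta_{k,t}(i)-\langle\phi(k),z_{t,i}\rangle\big|\le\frac{2H}{KT}\quad\text{for all }k\in\mathcal K_a,\qquad\|z_{t,i}\|_\infty\le CHKT.$$
Let $V_t=I/\dim\mathcal U+\sum''zz^\top$. By (8), every active $k\in\mathcal K_a$ has $\phi(k)^\top V_t\phi(k)\le\Gamma:=CL(u_a+u_a^*+1)$. By Cauchy–Schwarz,
$$\max_{k\in\mathcal K_a\text{ active}}\Delta_{k,t}(i)^2\le2\Gamma\,z_{t,i}^\top V_t^{-1}z_{t,i}+\frac{8H^2}{(KT)^2}.$$
In a round whose arms are all light,
$$1\wedge\sum_{i\in S'(t)}z_{t,i}^\top V_t^{-1}z_{t,i}\le2\log\frac{\det V_{t+1}}{\det V_t}.$$
These terms sum to at most $CRL$, because $\dim\mathcal U\le R\wedge M$. Also, on $\mathcal G_*$,
$$|U_{a,t}-\mu|\le\max_{k\in\mathcal K_a\text{ active}}|\Delta_{k,t}|+\beta\bar\sigma_{a,t}+\beta\hat\sigma_{*,t}.$$
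Charging $1$ to each remaining round, we obtain
$$\sum_{t\in\mathcal T_a}\Big(1\wedge\sum_{i\in S'(t)}(U_{a,t}(i)-\mu_i)^2\Big)\le CRL^2(u_a+u_a^*+1).$$
Let $e_t$ be the conditional mean of the $t$-th summand given $\mu$ and $\mathcal F_t$. By (2) and (4), for $C_1$ large enough,
$$\sum_{t\in\mathcal T_a}e_t\le\Lambda\Big(u_a^*+\sqrt{\gamma_a}+\frac{n_a\gamma_a}T\Big).\tag{9}$$
No constant so far depends on the penalties, so this choice of $C_1$ is not circular.

**Step 3: Bounding the regret.** Since $k_*$ is active, $U_{b,t}\ge\mu$. For $t\in\mathcal T_a$, monotonicity, the selection rule and Assumption 3 give
$$\max_Sr(S,\mu)\le r(S_{b,t},U_{b,t})\le r(S(t),U_{a,t})+\pi_b-\pi_a\le r(S(t),\mu)+B\sqrt{e_t}+\pi_b-\pi_a.$$
By (9) and Cauchy–Schwarz, the regret of the rounds in $\mathcal T_a$ is at most
$$n_a\pi_b+B\sqrt\Lambda\Big(\sqrt{n_au_a^*}+\sqrt{n_a}\,\gamma_a^{1/4}+n_a\sqrt{\gamma_a/T}-\frac{2n_a\rho_a}T\Big).$$
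We have $\sqrt{\gamma_a/T}\le\rho_a/T$ and
$$\sqrt{n_a}\,\gamma_a^{1/4}-\frac{n_a\rho_a}T\le\frac{T\sqrt{\gamma_a}}{4\rho_a}.$$
Lemma 3(a) gives $\sum_a\sqrt{n_au_a^*}\le\sqrt{4T\gamma_b}\le2\rho_b$. So the regular rounds have total regret at most
$$B\sqrt\Lambda\Big(4\rho_b+\frac T4\sum_a\frac{\sqrt{\gamma_a}}{\rho_a}\Big).$$
Each class replays at most $1+\log_2T$ times. Every regular round is therefore repeated at most $CL^2$ times, each time with the same nonnegative regret. The theorem follows. ∎

### 4.5 Proof of Theorem 2

Here constants may depend on $\Theta$ and $d$. Put $\ell=\log(mT/\delta)$, $\tau=e^{-3\ell}$ and $\tilde k_\theta=k_\theta+\tau I$. We treat the two families separately and add the identity as a class of its own.

**Complex extension.** On a fixed complex neighborhood of $\Theta$, the function $s_z(\omega)$ is holomorphic in $z$. It is bounded by $C(1+|\omega|^2)^{-c-d/2}$ in the Matérn case and by $Ce^{-c|\omega|^2}$ in the other.

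Choose $\Omega$ so that $\int_{|\omega|>\Omega}|s_z|\le\tau/(4m)$ throughout this neighborhood. We can take $\log\Omega\le C\ell$ and $\Omega^2\le C\ell$, respectively. In both cases $|\nabla_z\log s_z(\omega)|\le C\ell$ for $|\omega|\le\Omega$.

Let $\varrho=c/\ell$ with $c$ small, let $\theta^0\in\Theta$, and let $\|z-\theta^0\|_\infty\le2\varrho$. Then $|s_z-s_{\theta^0}|\le s_{\theta^0}/2$ for $|\omega|\le\Omega$. For $v\in\mathbb C^m$ we have $v^*k_zv=\int|\sum_jv_je^{\mathrm i\langle\omega,x_j\rangle}|^2s_z(\omega)\,d\omega$. Splitting this integral at $\Omega$ gives
$$|v^*(\tilde k_z-\tilde k_{\theta^0})v|\le\tfrac12v^*\tilde k_{\theta^0}v.\tag{10}$$

**The classes.** Cover $\Theta$ by $O(\ell^3)$ cubes of half-width $\varrho$ centered in $\Theta$. Each cube gives a class, consisting of the kernels $\tilde k_\theta$ on a grid of mesh $c\tau/m$. Then $N=O(\ell^3)$ and $L=O(\ell)$.

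For real parameters, (10) gives the first condition of Definition 1. For complex ones it gives $\operatorname{Re}v^*\tilde k_zv\ge0$, and hence $\|((\tilde k_z)_A+I)^{-1}\|\le1$. So the posterior mean is holomorphic on the polydisc of radius $2\varrho$ and bounded there by $CKT\|y\|_\infty$.

By Cauchy's estimates, its Taylor polynomial of degree less than $p$ in each variable has error at most $CKT\|y\|_\infty2^{-p}$ on the cube. Taking $p=O(\ell)$ gives the second condition with $R=O(\ell^3)$.

Take each $\gamma_a$ as small as allowed and $\rho_a=\sqrt{NT\gamma_a}$. If $\theta$ lies in cube $b$, then every kernel of that class is $\preceq3\tilde k_\theta$, so $\gamma_b\le C(1+\gamma(k_\theta))$. Theorem 1 therefore gives the bound claimed for $k_\theta$ whenever the means are drawn from a kernel of class $b$. It also covers the identity.

**Parameters off the grid.** The entries of $k_\theta$ are Lipschitz in $\theta$. So some grid point $\theta'$ in the same cube has $0\preceq\tilde k_{\theta'}-k_\theta\preceq2\tau I$. We can thus couple $\mu\sim\mathcal N(0,k_\theta)$ and $\mu'\sim\mathcal N(0,\tilde k_{\theta'})$ with $\mathbb E\|\mu-\mu'\|_2^2\le2m\tau$.

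With probability at least $1-2\delta$, both vectors lie in $[-H,H]^m$ and $\|\mu-\mu'\|_2\le\delta/T$. In that case, Pinsker's inequality shows that the two laws of the history are within $\delta$ in total variation. By Assumption 3, the two regrets of any fixed history differ by at most $2B$. Replacing $\delta$ by $\delta/4$ proves the regret bound.

**Matérn information gain.** The rate is known (Vakili et al., 2021), and we include a short proof. Fix an integer $q$ larger than every $\nu$ in $\Theta$. For $h\le1$, direct integration gives
$$\int(1\wedge|h\omega|^{2q})\,s_\theta(\omega)\,d\omega\le Ch^{2\nu}.\tag{11}$$
Piecewise polynomial interpolation of degree $q-1$ on cubes of side $h$ approximates $e^{\mathrm i\langle\omega,x\rangle}$ within $C(1\wedge|h\omega|^q)$. Applying it to the process gives $k_\theta\preceq2k'+2k''$. Here $k'$ has rank $O(h^{-d})$ and bounded diagonal, and $k''(i,i)\le Ch^{2\nu}$ by (11). Hence $\gamma(k_\theta)\le Ch^{-d}\log(KT)+CKTh^{2\nu}$. Take $h\asymp(KT)^{-1/(2\nu+d)}$. ∎

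## 5 LOWER BOUNDS

### 5.1 Proof of Theorem 3

Constants here are universal, and $\Phi$ is the standard normal distribution function.

**A block.** A block has $K'$ groups of $J$ arms and a scale $\alpha\le1$. Its kernel makes their means i.i.d. $\mathcal N(0,\alpha^2/K')$ and all other means zero. There is one super arm for each subset $V$ of the block. It triggers one uniformly random arm from each group and pays
$$\tfrac14+\tfrac12\,\mathbb I\Big\{\sum_{i\in S'\cap V}Y_i+\sum_{i\in S'\setminus V}\epsilon'_i>0\Big\}-c_1\alpha.$$
Here the $\epsilon_i'$ are independent standard normals in the seed, and $c_1\le1/4$. The expected reward is
$$\tfrac14+\tfrac12\,\mathbb E^S_\mu\,\Phi\Big(\sum_{i\in S'\cap V}\mu_i/\sqrt{K'}\Big)-c_1\alpha,$$
which is monotone in $\mu$. The best subset earns $\frac12+G-c_1\alpha$, where
$$G=\tfrac12\,\mathbb E\big[\Phi(W)-\tfrac12\,\big|\,\mu\big],\qquad W=\sum_{i\in S'}(\mu_i)_+/\sqrt{K'}.$$
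Under the block's kernel, $\mathbb EW=\alpha/\sqrt{2\pi}$ and $\mathbb EG^2\le\mathbb EW^2\le\alpha^2/2$. The Paley–Zygmund inequality for $W$ gives $\mathbb EG\ge c\alpha$. Applying it to $G$ gives constants $c_1,c_2>0$ with
$$\mathbb P(G\ge2c_1\alpha)\ge c_2.\tag{12}$$

**The first term of (1).** Take one block with $K'=1$, $J=D_a$ and $\alpha=\sqrt{D_a/T}$. The arm $i$ triggered in a round is uniform and independent of the past. With probability at least $1/2$, it has been seen at most $4/\alpha^2$ times and its posterior mean lies in $[-2\alpha,2\alpha]$.

Its posterior variance is then at least $\alpha^2/5$, so $\mu_i\ge\alpha$ and $\mu_i\le-\alpha$ each have conditional probability at least $c$. Including $i$ in $V$ and excluding it both lose at least $c\alpha$ in expectation. The expected regret is therefore at least $c\sqrt{TD_a}$. For small $c_0$, this forces
$$\rho_a\ge4\sqrt{TD_a}\quad\text{for all }a.\tag{13}$$

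**The second term of (1).** Fix $b$ and let $k_b=0$. For $a\ne b$, take disjoint blocks with kernels $k_a$ and parameters
$$K_a=K\wedge D_a,\qquad J_a=\lfloor D_a/K_a\rfloor,\qquad\alpha_a=\rho_a/T.$$
Add a super arm that triggers nothing and pays $1/2$. The assumed range of $\rho_a$ gives $\alpha_a^2\sqrt{D_a}\le K_a$. Let $n_a=\lfloor c_3\sqrt{D_a}/\alpha_a^2\rfloor$ with $c_3\le1$. By (13), $n_a\le T/2$.

The seeds and outcomes produced by successive plays of block $a$ form a stream that does not depend on the subsets chosen. An arm with prior variance $v$ that is seen $j$ times contributes divergence
$$\mathrm{KL}\big(\mathcal N(0,I_j)\,\|\,\mathcal N(0,I_j+v\mathbf 1\mathbf 1^\top)\big)=\tfrac12\Big(\log(1+jv)-\frac{jv}{1+jv}\Big)\le\frac{(jv)^2}4.$$
The counts in the first $n_a$ plays are $\mathrm{Bin}(n_a,1/J_a)$. So the divergence between the laws of these plays under $k_b$ and $k_a$ is at most
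$$\frac{\alpha_a^4}4\Big(\frac{n_a}{K_a}+\frac{2n_a^2}{D_a}\Big)\le c_3.$$
Choose $c_3$ so that Pinsker's inequality bounds the total variation by $c_2/3$.

Let $F_a$ be the event that block $a$ is played at most $n_a$ times. It depends only on these first $n_a$ plays and on independent variables whose law is the same under $k_a$ and $k_b$.

Suppose that $\mathbb P_{k_b}(F_a)\ge1-c_2/3$. By (12), $\mathbb P_{k_a}(F_a,\,G\ge2c_1\alpha_a)\ge c_2/3$. On this event at least $T/2$ rounds each lose at least $c_1\alpha_a$. The expected regret under $k_a$ is then at least $c_1c_2\rho_a/6$, a contradiction for small $c_0$.

So under $k_b$, each block is played more than $n_a$ times with probability at least $c_2/3$, and each play loses $c_1\alpha_a$. Therefore
$$c_0\rho_b\ge\frac{c_1c_2c_3}3\,T\sum_{a\ne b}\frac{\sqrt{D_a}}{\rho_a}.$$
For small $c_0$, the terms with $a\ne b$ in (1) total at most $\rho_b/2$. By (13), each of the other two terms is at most $\rho_b/4$. ∎

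**Remark.** Under triggering, Theorem 2 cannot extend to all stationary kernels. Use the super arms of one block with $K'=1$ and $J=2T$, and give the arms rationally independent contexts in $[0,1]$. The kernels $\cos(\omega(x-x'))$ have rank at most $2$. By Kronecker's theorem, their closure contains $ss^\top$ for every sign vector $s$. For uniformly random $s$, each round triggers an unseen arm with probability at least $1/2$, and the sign of its mean is then a fair coin. So every algorithm has expected regret at least $cT$ for some $s$. Expected regret is continuous in the kernel, so it is also linear for some $\omega$.

### 5.2 Proof of Theorem 4

Constants here may depend on the kernel. Fix an integer $q>\nu$, and let $h=1/\lceil T^{1/(2\nu+d)}\rceil$ and $h'=h/(q+1)$. Split $[0,1]^d$ into cells of side $h$. In the cell with lowest corner $x$, put arms at $x+(jh',0,\dots,0)$ for $j=0,\dots,q$.

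A super arm assigns "even" or "odd" to each cell. It draws a uniform cell and triggers an arm $j$ of the assigned parity with probability $2^{1-q}\binom qj$. First let the reward be the outcome itself.

In a given cell, the difference $G$ between the expected rewards of the two parities is a multiple of a $q$-th finite difference of the process. By (11), $\mathbb EG^2\le Ch^{2\nu}$.

Let $\chi$ be a smooth positive definite function supported in the open unit ball, with $\chi(0)=1$. The spectral density of $h^{2\nu}\chi(\cdot/h')$ is at most
$$Ch^{2\nu+d}(1+|h'\omega|^2)^{-\nu-d/2}\le Cs_\theta(\omega).$$
The arms are $h'$-separated, so $k_*\succeq\alpha^2I$ with $\alpha=ch^\nu$. Write $\mu=\mu^0+\alpha Z$, where $Z$ is standard normal and independent of $\mu^0$. Revealing $\mu^0$ can only help the learner.

The cell drawn in a round has been visited $n$ times, where $\mathbb En\le Th^d\le C/\alpha^2$. With probability at least $1/2$, we have $n\alpha^2\le C$ and the posterior mean of $G$ is at most $C\alpha$ in absolute value. The posterior variance of $G$ is then at least $c\alpha^2/(1+n\alpha^2)\ge c\alpha^2$. Either parity loses at least $c\alpha$ in expectation, so the expected regret is at least $cTh^\nu$.

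Finally, replace the reward $Y$ by $\frac12+[Y]_{H'}/(2H')$. Choose $H'=C\sqrt{\log T}$ so that $\mathbb E|Y_i-[Y_i]_{H'}|\le T^{-3}$ for each of the $O(T)$ arms. The instance is now bounded, and its expected regret is at least $cTh^\nu/H'-O(1/T)$. ∎

## 6 CONCLUSION

For monotone bounded rewards and sequential triggering, a wrong Gaussian prior costs only the square root of its information gain in the regret trade-off. This is tight up to logarithms in the range of Theorem 3. As a result, Matérn smoothness, length scale and variance in a compact range need not be known.

Some questions remain. We have not optimized the logarithmic factors or the factor $K$ under the TPM condition. Replays require an environment that does not change over time. Particular instances can have known-kernel regret below $\sqrt{T\gamma}$ (Scarlett, 2018), and we do not claim to match those rates.

## SUPPLEMENTARY MATERIAL

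### A.1 Proof of Lemma 1

Let $g=\mu-\mu'$ and $e=\mathbb E^S_\mu[1\wedge\sum_{i\in S'}g_i^2]$.

(a) Interrupt the round just before revealing the first outcome at which the running sum of $g_i^2$ would exceed $1$. Under $\mu$, an interruption has probability at most $e$. By the chain rule, the divergence from the law of the interrupted record under $\mu$ to its law under $\mu'$ is at most $e/2$. The total variation is thus at most $\sqrt e/2$.

Replacing the reward by $0$, or by $1$, after an interruption gives two functions of this record that sandwich it. Hence $|r(S,\mu)-r(S,\mu')|\le e+\sqrt e/2\le2\sqrt e$.

(b) We have $\sum_{S'}|g_i|\le\sqrt K(\sum_{S'}g_i^2)^{1/2}$ and $\sum_{S'}|g_i|\le2HK$. So $\sum_{S'}|g_i|\le2HK(1\wedge\sum_{S'}g_i^2)^{1/2}$. Apply Jensen's inequality. ∎

### A.2 Proof of Lemma 2

Given the seeds, each triggered arm is a function of earlier outcomes. So, given $\mu$, the history has density $\prod_s\varphi(y_s-\mu_{i_s})$ with respect to a measure that does not depend on $\mu$, where $\varphi$ is the standard normal density. Bayes' rule gives the Gaussian posterior.

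Integrating over $\mu$ gives $d\mathbb P_*/d\mathbb P_k=Z_t(k_*)/Z_t(k)$ on $\mathcal F_t$. This ratio is at most $e^L$ when $k$ is active. Its reciprocal has $\mathbb P_*$-mean $1$, so Markov's inequality and a union bound over $k$ give the remaining claim. ∎

### A.3 Proof of Lemma 3

(a) Let $\Sigma_t$ be the posterior covariance of the arms in $S'(t)$ at the start of round $t$. Then $1\wedge\operatorname{tr}\Sigma_t\le2\log\det(I+\Sigma_t)$. By the Schur complement formula, these log-determinants sum to $\log\det(I+k_A)\le2\gamma$, where $A$ is the full sequence of observed arms.

(b) Let $D=\lceil2\gamma\rceil\le3\gamma$. If $D>KT$, take $E_k=\{0\}$, since $\|\mu\|_\infty\le H$ is likely.

Otherwise choose $D$ arms greedily, each maximizing the variance conditional on the exact means of the earlier ones. Call these variances $v_1\ge\dots\ge v_D$. Observing each chosen arm $\lfloor KT/D\rfloor$ times yields information at least $\frac D2\log(1+v_DKT/(2D))$. This is at most $\gamma\le D/2$, so $v_D\le4D/(KT)$.

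Let $E_k$ be the span of the corresponding columns of $k$. The conditional mean of $\mu$ given the $D$ exact means lies in $E_k$. Each coordinate of the residual is a centered Gaussian of variance at most $v_D$. A union bound over the arms finishes the proof. ∎

### A.4 Proof of Lemma 4

Pad the sequence to length $KT$ with $J_s=0$. Let
$$F_s=\exp\Big(-\tfrac12\sum_{j\le s}J_j(\mu_{i_j}-h_j)^2\Big),\qquad\Pi_s=\prod_{j\le s}(1+v_j/2)^{J_j/2}.$$
Let $\mathcal H_s$ be the history just before outcome $s$. The posterior covariance is $k^{1/2}(I+k^{1/2}\mathsf Nk^{1/2})^{-1}k^{1/2}$, where $\mathsf N$ is the diagonal matrix of observation counts.

Reweighting the posterior by $F_{s-1}$ gives another Gaussian, whose covariance has the same form with a count matrix $\mathsf N'\preceq2\mathsf N$. Under this Gaussian, $\mu_{i_s}$ therefore has variance at least $v_s/2$.

A Gaussian $W$ with variance $v$ and any mean has $\mathbb Ee^{-W^2/2}\le(1+v)^{-1/2}$. Hence
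$$\mathbb E[F_s\mid\mathcal H_s]\le(1+v_s/2)^{-J_s/2}\,\mathbb E[F_{s-1}\mid\mathcal H_s].$$
Since $\Pi_s$ is $\mathcal H_s$-measurable, $\mathbb E[F_s\Pi_s]\le\mathbb E[F_{s-1}\Pi_{s-1}]\le1$. Apply Markov's inequality at level $e^{2L}$ and take logarithms. ∎

### A.5 Proof of Lemma 5

The set of kept arms is determined by the seed and the outcomes of those arms whose running sum of $w^2$, including their own term, is at most $\eta$. Let $g=\mu-\mu'$. Under $\mu$, the log-likelihood ratio of this record is $\sum g_i\epsilon_i+\frac12\sum g_i^2$, where $\sum g_i^2\le\eta$ and the coefficients are predictable.

By the Gaussian martingale tail bound, it exceeds $\log2$ with probability at most
$$\exp\Big(-\frac{(\log2-\eta/2)^2}{2\eta}\Big)\le e^{-1/(8\eta)}=e^{-2L}.$$
Outside this event the likelihood ratio is at most $2$. ∎

### A.6 Proof of Lemma 6

Define three functions on $[n]\times[m]$:
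$$g(t,i)=\mu_i-h_t(i),\qquad p(t,i)=\mathbb P^{S_t}_\mu(i\text{ is }w_t\text{-kept}),$$
$$\lambda(t,i)=2\,\mathbb P^{S_t}_{h_t}(i\text{ is }w_t\text{-kept})+e^{-2L}.$$
The weight $\lambda$ does not depend on $\mu$. Lemma 5, used in both directions, gives
$$p\le\lambda\le4p+3e^{-2L}.\tag{14}$$
Write $\langle\cdot,\cdot\rangle_p$ and $\langle\cdot,\cdot\rangle_\lambda$ for the weighted inner products, so that $\mathcal E=\|g\|_p^2$.

Let $\mathcal V$ be the span of the function $(t,i)\mapsto h_t(i)$ and the functions $(t,i)\mapsto f_i$ with $f\in E$. Its dimension is at most $4\gamma$. Let $\psi=(\psi_j)$ be a $\lambda$-orthonormal basis of $\mathcal V$. From one pass, form
$$z=\sum_t\ \sum_{i\ w_t\text{-kept}}\psi(t,i)\,(Y_i-h_t(i)).$$

**Mean.** An arm is kept or not before its noise is revealed. So $\zeta=\mathbb Ez$ has coordinates $\langle g,\psi_j\rangle_p$, and
$$\|\zeta\|=\sup\{\langle g,v\rangle_p:v\in\mathcal V,\ \|v\|_\lambda\le1\}\le\sqrt{\mathcal E}.$$

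For a lower bound, let $\varepsilon=\operatorname{dist}_\infty(\mu,E)\le H$. Choose $v\in\mathcal V$ with $\|g-v\|_\infty\le\varepsilon$. Then $\|g-v\|_p^2\le nK\varepsilon^2$ and $\|v\|_\infty\le3H$.

If $\mathcal E\ge4nK\varepsilon^2+1$, then $\langle g,v\rangle_p\ge\mathcal E/2$ and $\|v\|_p^2\le9\mathcal E/4$. By (14), for $C_0$ large,
$$\|v\|_\lambda^2\le9\mathcal E+27mTH^2e^{-2L}\le10\mathcal E,$$
so $\|\zeta\|^2\ge\mathcal E/40$. In all cases,
$$\|\zeta\|^2\le\mathcal E\le40\|\zeta\|^2+4nK\varepsilon^2+1.\tag{15}$$

**Covariance.** The plays in a pass are independent. In each play the kept arms have $\sum g^2\le\eta+4H^2\le CL$. Take $v\in\mathcal V$ with $\|v\|_\lambda=1$. By Cauchy–Schwarz and the orthogonality of martingale increments,
$$\sum_t\mathbb E\Big(\sum_{i\text{ kept}}v(t,i)\big(g(t,i)+\epsilon_i\big)\Big)^2\le(2CL+2)\|v\|_p^2\le CL.$$
So the covariance $\Sigma$ of $z$ satisfies $\Sigma\preceq CL\,I$.

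**The statistic.** For two independent passes, $\langle z,z'\rangle$ has mean $\|\zeta\|^2$ and variance
$$2\zeta^\top\Sigma\zeta+\operatorname{tr}\Sigma^2\le CL\|\zeta\|^2+CL^2\gamma.$$
By Chebyshev's inequality, with probability at least $15/16$,
$$\big|\langle z,z'\rangle-\|\zeta\|^2\big|\le\tfrac12\|\zeta\|^2+CL\sqrt\gamma.\tag{16}$$
Let $Q$ be the positive part of the median of $3L$ independent such products. Then $Q$ satisfies (16) in place of $\langle z,z'\rangle$ unless at least half of the products fail it. That has probability at most $2^{3L}16^{-3L/2}\le e^{-2L}$. Combining (15) and (16) proves the lemma. ∎
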